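# The Cost of Choosing the Significance Level in Graph Scan Statistics of Bounded Effective Size

Claude

*Autonomous unpublished manuscript*

Non-parametric graph scan statistics detect anomalies by maximizing a score over connected subgraphs and over a significance level. Cadena, Chen, and Vullikanti (2019) merge adjacent significant nodes and search for subgraphs of "effective size" at most $k$. For fixed $k$, one level takes near-linear time, but a graph with $n$ nodes may have $\Theta(n)$ levels. We ask how many of them have to be examined.

We give an algorithm that always returns the exact optimum. When the $p$-values are independent and each follows one of two distributions, it examines $\tilde O(\sqrt n)$ levels in expectation, on every graph. More generally, it examines $\tilde O(\sqrt{\Lambda n})$ levels when the $p$-values are independent and their distributions are at most $\Lambda$ times a common probability measure. For the Berk–Jones statistic, relative error $\epsilon$ needs only $\tilde O(k^2/\epsilon)$ levels, on every input.

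For this statistic, $k=3$, and $4\le\Lambda\le n$, the combined bound $\min\{1/\epsilon,\sqrt{\Lambda n}\}$ is optimal up to logarithmic factors among algorithms that use the single-level solver as a black box. Assuming the Orthogonal Vectors hypothesis, no algorithm of any kind improves the resulting running time by a fixed power of $n$ for all constant $k$.

**Additional Key Words and Phrases:** Scan statistics, effective solution size, smoothed analysis, fine-grained complexity

## 1 INTRODUCTION

Disease outbreaks, contamination in water systems, and bursts of activity on social media all appear as connected regions of a network with unusual measurements. A *non-parametric scan statistic* converts each measurement to a $p$-value and calls a node *significant at level* $\alpha$ if its $p$-value is at most $\alpha$. It then looks for a connected set with an excess of significant nodes. The strength of the anomaly is unknown, so the score is also maximized over $\alpha$.

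Cadena et al. (2019) proved that this problem is NP-hard and developed parameterized algorithms for it. Their main device for finding large anomalies is *refinement*, which contracts each component of significant nodes to a supernode. The *effective size* of a set is its size after this contraction. Color coding finds the best set of effective size at most $k$, at one level, in time $2^{O(k)}m\log n$ on a graph with $n$ nodes and $m$ edges.

This computation is repeated for each level in the set $A$ of observed $p$-values up to a cutoff $\alpha_{\max}$. The factor $|A|$ appears in their Theorem 4.3, although they describe the method as linear in the size of the graph. With continuous $p$-values, $|A|$ is about $\alpha_{\max}n$ even when there is no anomaly, so the full computation is quadratic.

Refinement makes it hard to skip levels, because the level determines which sets are feasible. As an illustration, take two connected groups of 500 sensors with $p$-value $0.01$, joined by a path of 20 sensors with $p$-value $0.02$. At level $0.01$, the whole region has effective size 22. A search with $k=10$ finds only one group, with a Berk–Jones score of about 2,300. At level $0.02$, the region is a single supernode with a score of about 3,990. Such jumps can occur at any level.

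We ask: *how many levels must be examined, and how much time does the maximization over levels require?*

### 1.1 Contributions

We call the $p$-values *$\Lambda$-smooth* if they are independent and each has a distribution bounded by $\Lambda$ times a common probability measure. The usual model, with one distribution for normal nodes and another for anomalous nodes, has $\Lambda\le2$. Every fixed input has $\Lambda\le n$. Our contributions are as follows:

1. **An exact algorithm that skips most levels.** For the Berk–Jones (BJ), higher criticism, and Kolmogorov–Smirnov statistics, LevelScan is correct on every input. On $\Lambda$-smooth inputs, it examines $O(\sqrt{\Lambda n}\log^4n)$ levels in expectation, without knowing the distributions. In the usual model, the expected time drops from $2^{O(k)}\tilde O(mn)$ to $2^{O(k)}\tilde O(m\sqrt n)$. For BJ, the same algorithm gives a $(1-\epsilon)$-approximation with $O(k^2\epsilon^{-1}\log^2n)$ levels on every input (Theorem 4.2).

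2. **A matching black-box lower bound.** For BJ, $k=3$, and $4\le\Lambda\le n$, the smaller of these two bounds is optimal up to logarithmic factors among black-box algorithms. This result is unconditional (Theorem 3.1).

3. **A matching conditional lower bound on time.** Saving a fixed power of $n$ for all constant $k$ would give a truly subquadratic algorithm for Orthogonal Vectors in logarithmic dimension (Theorem 3.2). The worst-case barrier also applies to the original problem with no size constraint, under the promise that an optimal set has small effective size (Theorem 3.3).

The main step is the analysis behind the first result. A level is hard to rule out only if its set of significant nodes predicts the level itself very accurately. Fisher information limits how often any such prediction can succeed. Our results concern exact refinement and are asymptotic; we report no experiments.

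## 2 RELATED WORK

Table 1 compares the treatment of the significance level in existing methods. We know of no earlier exact method for general $k$ that is proved to examine $o(n)$ levels for continuous $p$-values, and of no earlier lower bound for this part of the computation.

**Table 1. Treatment of the Significance Level**

| Method | Levels examined | Scope |
|---|---|---|
| Upper level sets (Patil and Taillie 2004) | All, in one sweep | Corresponds to $k=1$ |
| FastColCodeNP (Cadena et al. 2019) | All, up to $n$ separate runs | Any $k$ |
| Calibrated scan (Wang et al. 2022) | A fixed list of 18 | No guarantee for other levels |
| LevelScan, exact | $O(\sqrt{\Lambda n}\log^4n)$ expected | Any $k$, $\Lambda$-smooth inputs |
| LevelScan, error $\epsilon$ | $O(k^2\epsilon^{-1}\log^2n)$ | Any $k$, all inputs, BJ |

### 2.1 Algorithms for Non-Parametric Scan Statistics

Without connectivity constraints, sorting gives efficient algorithms (Neill 2012). Chen and Neill (2014) proposed a greedy heuristic for graphs. The closest work to ours is that of Cadena et al. (2019), which builds on color coding (Alon et al. 1995). Cadena et al. (2017) improved the dependence on $k$ using algebraic fingerprints. Such improvements are complementary to ours, since we use the single-level solver only as a subroutine.

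### 2.2 Branch and Bound and Smoothed Analysis

Best-first subdivision is a classical optimization method (Shubert 1972; Munos 2011). Approximating a monotone function by geometrically spaced values is also standard (Halman et al. 2014), and our $1/\epsilon$ bound applies that idea. Our input model follows smoothed analysis with bounded densities (Beier and Vöcking 2006).

The square-root bound uses the sum of maximized likelihoods introduced by Shtarkov (1987), which Rissanen (1996) related to Fisher information. We also use the argument of Khas'minskii (1959) that turns bounded conditional expectations into exponential tails. We prove the versions that we need.

### 2.3 Fine-Grained Lower Bounds

Encoding a sequence of queries as updates to a graph is common in lower bounds for dynamic problems (Abboud and Vassilevska Williams 2014). In our setting, the updates are irreversible and happen at random levels.

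Our time lower bounds use the Orthogonal Vectors (OV) hypothesis, which follows from the Strong Exponential Time Hypothesis (Williams 2005). Refutations of the latter and of the hyperclique hypothesis were announced in 2026; see Chan et al. (2026). The implication runs in only one direction, and we know of no refutation of the OV hypothesis. We state our results as reductions, which are valid whatever its status.

## 3 PRELIMINARIES

We are given a graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges, and a $p$-value $p(v)\in(0,1]$ for each node. In running times, we assume $m=\Omega(n)$ and count a comparison of scores as one step. The $p$-values in our lower bounds have $O(\log n)$ bits.

Fix a constant $\alpha_{\max}\in(0,1)$. The *levels* $a_1<\dots<a_{|A|}$ are the distinct $p$-values that are at most $\alpha_{\max}$. If there are none, there is nothing to compute. Let $X_i=\{v:p(v)\le a_i\}$.

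### 3.1 Non-Parametric Scan Statistics

A set with $w\ge1$ significant nodes and $j\ge0$ other nodes receives a score $\phi(w,j,\alpha)$. We assume that:

- $\phi$ is nondecreasing in $w$ and nonincreasing in $j$ and in $\alpha$;
- $\phi(1,0,\alpha)>0$, and $\phi$ is strictly decreasing in $\alpha$ wherever it is positive.

The BJ statistic is

$$\phi(w,j,\alpha)=w\ln\frac{w}{(w+j)\alpha}+j\ln\frac{j}{(w+j)(1-\alpha)}$$

if $w/(w+j)\ge\alpha$, and zero otherwise. Where it is positive,

$$\frac{\partial\phi}{\partial w}=\ln\frac{w}{(w+j)\alpha}\in\Big[0,\ln\frac1\alpha\Big],\qquad \frac{\partial\phi}{\partial j}=\ln\frac{j}{(w+j)(1-\alpha)}\le0.\tag{1}$$

Differentiation shows that our assumptions hold for BJ. They also hold for the Kolmogorov–Smirnov statistic $(w-(w+j)\alpha)/\sqrt{w+j}$, and for higher criticism, which divides this expression by $\sqrt{\alpha(1-\alpha)}$.

### 3.2 Refinement and Profiles

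Let $X$ be a nonempty set of significant nodes. The components of $G[X]$ are *supernodes*, and the nodes outside $X$ are *connectors*. A set $S$ is *feasible for $X$* if it is connected, meets $X$, and is a union of at most $k$ supernodes and connectors in total. Define

$$\Phi(X,\alpha)=\max_{S\text{ feasible for }X}\phi(|S\cap X|,|S\setminus X|,\alpha),\qquad\Phi(\emptyset,\alpha)=0.$$

For $0\le j<k$, let $W_j(X)$ be the largest value of $|S\cap X|$ over feasible sets with at most $j$ connectors. We call $(W_0(X),\dots,W_{k-1}(X))$ the *profile* of $X$. By the monotonicity of $\phi$,

$$\Phi(X,\alpha)=\max_j\phi(W_j(X),j,\alpha)\quad\text{for every }\alpha.\tag{2}$$

To *evaluate* level $i$ is to compute the profile of $X_i$. This takes deterministic time $2^{O(k)}m\log n$, including the recovery of sets that attain it. We run the dynamic program of Cadena et al. (2019, Lemma 4.2) on the refined graph, with an extra index that counts connectors. The colorings come from a perfect hash family of size $2^{O(k)}\log n$ (Alon et al. 1995).

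### 3.3 Problem Formulation

Let $OPT=\max_i\Phi(X_i,a_i)$. This is the best score available to a search with exact refinement and effective size at most $k$.

**Problem 1.** *Given $G$, the $p$-values, $k$, and $\epsilon\in[0,1)$, find a level $a_i$ and a set feasible for $X_i$ whose score at that level is at least $(1-\epsilon)OPT$.*

An instance is *$\Lambda$-smooth* if the graph is fixed, the $p$-values are independent, and there is a probability measure $\nu$ on $(0,1]$ with

$$\Pr[p(v)\in I]\le\Lambda\,\nu(I)\quad\text{for all nodes }v\text{ and Borel sets }I.$$

This holds if all densities are at most $\Lambda$. It also holds if at most $\Lambda$ different distributions occur, discrete or continuous, because we can take their average for $\nu$.

### 3.4 Hardness

An algorithm is *black-box* if it sees all the $p$-values, but learns about the edges only through the profiles of the levels it evaluates, until it has chosen its output level. Success probabilities below are over the $p$-values and the coins of the algorithm. We set $1/0=\infty$.

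**Theorem 3.1.** *There is a constant $\epsilon_0>0$ with the following property. Let $n$ be sufficiently large, $4\le\Lambda\le n$, and $0\le\epsilon\le\epsilon_0$. Suppose a black-box algorithm solves Problem 1 for BJ and $k=3$ with probability at least $2/3$ on every $\Lambda$-smooth instance with $n$ nodes. Then, on some such instance, its expected number of evaluations is*

$$\Omega\big(\min\{1/\epsilon,\ \sqrt{\Lambda n}/\log^2n\}\big).$$

In the OV problem, we are given two sets of $M$ vectors in $\{0,1\}^d$. We must decide whether a vector in the first set is orthogonal to a vector in the second. The *OV hypothesis* states that for every $\delta>0$ there is a $C$ such that no bounded-error algorithm solves the case $d=C\log M$ in time $O(M^{2-\delta})$.

**Theorem 3.2.** *Fix $\lambda\in[0,1]$ and $0<\delta<\gamma<(1+\lambda)/2$. Suppose an algorithm solves Problem 1 for BJ with $\epsilon=n^{-\gamma}$ on all $4n^\lambda$-smooth instances, with probability at least $2/3$ and in expected time $f(k)\,m\,n^{\gamma-\delta}$. Then OV with $d\le\log^2M$ can be solved with bounded error in time $f(k)\tilde O(M^{2-\delta})$, where $k=O(1+d/\log M)$. In particular, the OV hypothesis is false.*

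An exact algorithm meets the accuracy requirement for every $\gamma$. Under the OV hypothesis, exact algorithms therefore cannot run in time $f(k)mn^{1-\delta}$ in the worst case, or in expected time $f(k)mn^{1/2-\delta}$ on 4-smooth instances.

The worst-case barrier remains when we drop the size constraint.

**Theorem 3.3.** *Fix $0<\delta<1$. Consider maximizing BJ exactly over all levels and all connected sets, given the promise that some optimal set has effective size at most $k$ at its optimal level. An algorithm with running time $f(k)mn^{1-\delta}$ for this problem would refute the OV hypothesis.*

The three proofs share a construction, and we present them in the Appendix.

## 4 ALGORITHMS FOR SEARCHING THE SIGNIFICANCE LEVEL

Our algorithm uses monotonicity to discard whole ranges of levels. Its analysis treats the significant set as data from which the level can be estimated.

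### 4.1 First Idea: Separating the Two Roles of the Level

Raising the level creates more significant nodes, but makes each of them less surprising. The two arguments of $\Phi$ separate these effects.

**Lemma 4.1.** *For nonempty $X$, both $W_j(X)$ and $\Phi(X,\alpha)$ are nondecreasing in $X$. Further, $\Phi(X,\alpha)$ is positive and strictly decreasing in $\alpha$.*

*Proof.* Let $X\subseteq X'$, and let $S$ be feasible for $X$. Each supernode or connector in $S$ lies inside a single supernode or connector for $X'$. The union $S'$ of these is feasible for $X'$. It satisfies $S'\cap X'\supseteq S\cap X$ and $S'\setminus X'\subseteq S\setminus X$, which proves the first statement.

A single supernode has positive score, so $\Phi(X,\alpha)>0$. A set attaining this value has a strictly larger score at every smaller $\alpha$. □

Consequently, for $\ell<i<h$,

$$\Phi(X_i,a_i)\le U(\ell,h):=\Phi(X_h,a_{\ell+1}).\tag{3}$$

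By (2), this bound is available as soon as level $h$ has been evaluated.

### 4.2 Second Idea: Estimating the Level from the Significant Set

Consider a $\Lambda$-smooth instance, and let $\psi$ be the quantile function of $\nu$. Let $\mu_v$ be the law of $p(v)$. We can generate the $p$-values as $p(v)=\psi(u_v)$, where the *times* $u_v\in(0,1)$ are independent and have densities

$$f_v=\frac{d\mu_v}{d\nu}\circ\psi\le\Lambda.$$

These times are used only in the analysis. Let $P_v$ be the distribution function of $u_v$, and let $X(t)=\{v:u_v\le t\}$.

For $\theta>0$, define

$$T_\theta(X)=\sup\{t\in(0,1]:\psi(t)\le\alpha_{\max}\text{ and }\Phi(X,\psi(t))>\theta\},$$

with $\sup\emptyset=0$. This is the last time at which the significant set $X$ would beat the score $\theta$. If the best score at time $t$ is close to $\theta$, we expect $T_\theta(X(t))$ to be close to $t$. In that sense, $T_\theta$ estimates $t$ from $X(t)$.

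For any real-valued map $T$ on node sets, an *$\eta$-hit of $T$* is a multiple $t\in(0,1]$ of $\eta$ such that

$$t-2\eta\le T(X(t))\le t.$$

We will charge the work of the algorithm to the hits of $T_{OPT}$.

### 4.3 LevelScan

**ALGORITHM 1:** LevelScan$(G,p,k,\epsilon)$

1. Evaluate levels $1$ and $|A|$. Throughout, let *best* be the largest $\Phi(X_i,a_i)$ over the evaluated levels.
2. Create a queue, and insert the interval $(1,|A|)$ if $|A|\ge3$.
3. While the queue is nonempty:
   - Remove an interval $(\ell,h)$ with the largest $U(\ell,h)$.
   - If $(1-\epsilon)U(\ell,h)\le$ *best*, go to line 4.
   - Otherwise, *split* the interval. Evaluate $i=\lfloor(\ell+h)/2\rfloor$, and insert each of $(\ell,i)$ and $(i,h)$ that has an integer strictly inside it.
4. Return a level and a feasible set that attain *best*.

**Theorem 4.2.** *For every score satisfying the assumptions of Section 3.1, LevelScan solves Problem 1 on every input, using time $2^{O(k)}m\log n$ per evaluation. Further:*

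*(a) On a $\Lambda$-smooth instance, the expected number of evaluations is $O(\sqrt{\Lambda n}\log^4n)$, even when $\epsilon=0$.*

*(b) For BJ and $\epsilon>0$, the number of evaluations is $O(k^2\epsilon^{-1}\log^2n)$ on every input.*

Before proving the theorem, we record two properties of the search and establish three lemmas. First, the intervals form a binary tree of depth $O(\log n)$, and intervals at the same depth have disjoint interiors. Second, every split interval satisfies

$$\Phi(X_h,a_\ell)>OPT\qquad\text{and}\qquad\Phi(X_\ell,a_\ell)<(1-\epsilon)\Phi(X_h,a_\ell).\tag{4}$$

To see this, note that at the start of an iteration every unevaluated level lies inside an interval in the queue. When $(\ell,h)$ is split, $U(\ell,h)$ is the largest bound in the queue and exceeds *best*. Hence $U(\ell,h)\ge OPT$ by (3). Also, $\Phi(X_\ell,a_\ell)\le\textit{best}<(1-\epsilon)U(\ell,h)$. Both inequalities in (4) follow, since $U(\ell,h)<\Phi(X_h,a_\ell)$ by Lemma 4.1.

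Let $N_\eta$ be the number of $\eta$-hits of $T_{OPT}$, with $N_\eta=0$ if there are no levels. Let $t_i=\max\{u_v:v\in X_i\}$. Then $X(t_i)=X_i$ and $\psi(t_i)=a_i$. We call $t_h-t_\ell$ the *duration* of the interval $(\ell,h)$.

**Lemma 4.3.** *Let $\eta\le1$ be a power of two. At any one depth, at most $2N_\eta$ split intervals have duration in $(\eta/2,\eta]$.*

*Proof.* We first show that $T_{OPT}(X(t))\le t$ for every $t$. This is clear if $X(t)$ is empty. Otherwise, take $t'>t$ with $\psi(t')\le\alpha_{\max}$, and let $a_i$ be the largest level that is at most $\psi(t')$. Then $X(t)\subseteq X_i$, so

$$\Phi(X(t),\psi(t'))\le\Phi(X_i,a_i)\le OPT.$$

Now let $(\ell,h)$ be a split interval of the stated duration. Round $t_h$ up to a multiple $t\le1$ of $\eta$. Since $X(t)\supseteq X_h$, the first inequality in (4) gives

$$T_{OPT}(X(t))\ge t_\ell\ge t-2\eta.$$

Thus $t$ is a hit. At one depth, the times $t_h$ of these intervals are more than $\eta/2$ apart, so at most two are rounded to the same hit. □

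The next lemma bounds the hits of a fixed map. The bound does not depend on $\eta$.

**Lemma 4.4.** *Suppose at most $n$ nodes have independent times in $(0,1)$, with densities $f_v\le\lambda_v$. For every fixed map $T$ and every $\eta>0$, the expected number of $\eta$-hits of $T$ is at most*

$$9+3\Big(\ln n\sum_v\lambda_v\Big)^{1/2}.$$

*Proof.* Let

$$\pi_t(X)=\Pr[X(t)=X]=\prod_{v\in X}P_v(t)\prod_{v\notin X}(1-P_v(t)).$$

For each $X$, at most three multiples of $\eta$ lie in $[T(X),T(X)+2\eta]$. The expected number of hits is therefore at most $3\sum_X\max_t\pi_t(X)$.

Each $\pi_t(X)$ is Lipschitz in $t$. Its maximum is at most $\pi_0(X)$ plus the integral of the positive part of its derivative. Since $\sum_X\pi'_t(X)=0$ almost everywhere,

$$\sum_X\max_t\pi_t(X)\le1+\frac12\int_0^1\sum_X|\pi'_t(X)|\,dt.\tag{5}$$

By the product rule, $\pi'_t=\sum_vD_{v,t}$, where $D_{v,t}$ is obtained by differentiating the factor for $v$. We have $\sum_X|D_{v,t}(X)|=2f_v(t)$.

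Call $v$ *central* at time $t$ if $1/n\le P_v(t)\le1-1/n$. The integral of $f_v$ over the times when $v$ is not central is at most $2/n$. By the triangle inequality, non-central nodes contribute at most 2 in total to the right side of (5).

For a central node, $D_{v,t}(X)=\pi_t(X)\xi_v(X)$, where

$$\xi_v(X)=f_v(t)\,\frac{\mathbf 1[v\in X]-P_v(t)}{P_v(t)(1-P_v(t))}.$$

Under $\pi_t$, these variables are independent, with mean zero and variance $f_v^2/(P_v(1-P_v))$. We apply the Cauchy–Schwarz inequality in $X$ and then in $t$. The contribution of central nodes to (5) is at most

$$\frac12\Big(\int_0^1\sum_{v\text{ central}}\frac{f_v^2}{P_v(1-P_v)}\,dt\Big)^{1/2}\le\frac12\Big(\sum_v\lambda_v\int_{1/n}^{1-1/n}\frac{dP}{P(1-P)}\Big)^{1/2}\le\Big(\ln n\sum_v\lambda_v\Big)^{1/2}.$$

Adding the contributions and multiplying by three proves the lemma. □

We cannot apply this lemma directly to $T_{OPT}$, because $OPT$ depends on the data. We will start at the time when the optimum is attained and reveal the process in both directions. The effect of this conditioning on the densities is controlled by

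$$R=\sum_v\Big(\frac1{P_v(u_v)}+\frac1{1-P_v(u_v)}\Big).$$

**Lemma 4.5.** *Fix $\eta>0$, $R_0>0$, and an integer $z\ge1$. Let $N_0=\lceil18+6\sqrt{\Lambda R_0\ln n}\,\rceil$. Then*

$$\Pr[R\le R_0\text{ and }N_\eta>2zN_0]\le2n\cdot2^{-z}.$$

*Proof.* Fix a node $v_0$. Put $\theta=\Phi(X(u_{v_0}),p(v_0))$ if $p(v_0)\le\alpha_{\max}$, and $\theta=1$ otherwise. If $i$ is an optimal level and $u_{v_0}=t_i$, then $\theta=OPT$. By a union bound over $v_0$, it suffices to prove the bound $2\cdot2^{-z}$ for the hits of $T_\theta$.

Condition on $u_{v_0}$ and $X(u_{v_0})$. This fixes $T_\theta$. We do not condition on the optimality of $v_0$. Almost surely, $u_{v_0}$ is not a multiple of $\eta$.

Reveal $X(t)$ at the multiples $t>u_{v_0}$ of $\eta$, in increasing order. Given everything revealed up to $t$, the nodes outside $X(t)$ have independent times, with densities $f_v/(1-P_v(t))$ on $(t,1)$. Call a hit at $t$ *light* if

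$$\sum_{v\notin X(t)}\frac1{1-P_v(t)}\le R_0.$$

Whether $t$ is a light hit is determined by the revealed information. After a light hit, apply Lemma 4.4 to the remaining nodes and the map $X\mapsto T_\theta(X\cup X(t))$. The conditional expected number of later hits is at most $N_0/2$. By Markov's inequality, $N_0$ or more of them occur with probability at most $1/2$.

We apply this at the light hits numbered $1,1+N_0,1+2N_0,\dots$. The probability of more than $zN_0$ light hits after $u_{v_0}$ is then at most $2^{-z}$. If $R\le R_0$, every hit is light, because $P_v(t)\le P_v(u_v)$ for $v\notin X(t)$.

For the multiples $t<u_{v_0}$, reveal $X(t)$ in decreasing order. Given the information revealed down to $t$, the nodes inside $X(t)$ have independent times, with densities $f_v/P_v(t)$ on $(0,t]$. Now call a hit light if $\sum_{v\in X(t)}1/P_v(t)\le R_0$. This sum is also at most $R$, so the same argument applies. Adding the bounds for the two directions completes the proof. □

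Now we prove Theorem 4.2.

*Proof.* When the algorithm stops, (3) shows that every unevaluated level has score at most $\textit{best}/(1-\epsilon)$. This proves correctness. The evaluations dominate the running time.

*Part (a).* There are never more than $n$ evaluations, so we may assume $\Lambda\le n$. With probability $1-O(1/n)$, all of the following hold:

- Any two times differ by more than $n^{-4}$. The failure probability is at most $n^2\Lambda n^{-4}\le1/n$.
- $R\le n^4$. Each $P_v(u_v)$ is uniform, so each of the $2n$ terms of $R$ exceeds $n^3/2$ with probability at most $2/n^3$.
- The event in Lemma 4.5, with $z=\lceil3\log_2n\rceil$, occurs for no pair of powers of two $\eta\in[n^{-4},1]$ and $R_0\in[1,2n^4]$.

In that case, choose $R_0\in[R,2R]$. We obtain $N_\eta=O(\log n\sqrt{\Lambda R\log n})$ for every relevant $\eta$. Summing Lemma 4.3 over $O(\log n)$ depths and $O(\log n)$ values of $\eta$ bounds the number of splits by $O(\sqrt{\Lambda R}\log^{7/2}n)$. The exceptional event contributes $O(1)$ to the expectation.

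It remains to bound $\mathbb E\sqrt R$. Each term $Y$ of $R$ is the reciprocal of a uniform variable. Thus

$$\mathbb E\min(Y,n)=1+\ln n,\qquad\mathbb E\big[\sqrt Y\,\mathbf 1[Y>n]\big]=2/\sqrt n.$$

Subadditivity of the square root and Jensen's inequality give

$$\mathbb E\sqrt R\le\sqrt{2n(1+\ln n)}+4\sqrt n,$$

and part (a) follows.

*Part (b).* Consider a split interval $(\ell,h)$. Let $j$ attain the maximum in (2) for $\Phi(X_h,a_\ell)$, and put $w'=W_j(X_h)$ and $w=W_j(X_\ell)$. Some supernode for $X_h$ has at least $w'/k$ nodes, and it is feasible by itself. Using (4) and then (1),

$$\epsilon\frac{w'}k\ln\frac1{a_\ell}\le\epsilon\,\Phi(X_h,a_\ell)<\phi(w',j,a_\ell)-\phi(w,j,a_\ell)\le(w'-w)\ln\frac1{a_\ell}.$$

Hence $\ln W_j$ grows by more than $\epsilon/k$ across the interval. Each of the $k$ sequences $W_j(X_i)$ is nondecreasing and lies in $[1,n]$. There are therefore at most $k^2\epsilon^{-1}\ln n$ splits at each depth. □

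### 4.4 Extensions

*Other constraints.* Part (a) uses only the properties of $\Phi$ in Lemma 4.1. These also hold when $\Phi$ is the maximum over any fixed family of node sets that contains the singletons, such as all connected sets. Each split needs at most three values of $\Phi$. Thus $\tilde O(\sqrt{\Lambda n})$ expected calls to an exact solver for $\Phi$ suffice on $\Lambda$-smooth instances.

*Search without refinement.* Suppose $k$ bounds the ordinary size of a set. Then all profile entries lie in $[1,k]$. By (2) and (4), the two ends of a split interval have different profiles. LevelScan is then exact with $O(k^2\log n)$ evaluations on every input. The polynomial cost of choosing the level therefore comes from refinement.

## 5 CONCLUSIONS

Refinement lets a parameterized search find large anomalies, but it makes the choice of the significance level a computational problem of its own. For BJ and constant $k$, the expected time $\tilde O(m\min\{1/\epsilon,\sqrt{\Lambda n}\})$ suffices on $\Lambda$-smooth instances. For $4\le\Lambda\le n$, we matched this bound for black-box algorithms at $k=3$. Under the OV hypothesis, we also showed that no algorithm saves a fixed power of $n$ for all $k$.

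Two questions remain open. Our hard instances use many different node distributions, so they do not exclude a faster algorithm when there are only one or two. Our time lower bounds also allow a saving $n^{\delta_k}$, with $\delta_k\to0$ as $k$ grows.

## APPENDIX

## A HARDNESS OF CHOOSING THE SIGNIFICANCE LEVEL

Throughout, $\phi$ is the BJ statistic. The *weight* of a set is its number of significant nodes.

### A.1 A Common Construction

A long path becomes fully significant at a predictable level, even if its individual nodes do not. We use such paths to offer a reward at one level and to absorb it into a large supernode at the next.

Let $M$ be sufficiently large, and let $k,r\ge1$ and $1\le J\le Q$ be integers. Put

$$\rho=4J\ln M,\qquad L=\lceil100krJ\ln^2M\rceil,\qquad B=rQL.$$

In each application, we will have $3B\le M$ and $n\le2M$.

The *skeleton* is a tree with $3B$ nodes. It contains a *base* path of $B$ nodes, one end of which is the *hub*. For each $x\in\{1,\dots,Q\}$ and $e\in\{1,\dots,r\}$, we attach a path of $2L$ nodes to the hub:

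- Its first $L$ nodes form a *drain*, with *deadline* $2x$.
- Its last $L$ nodes form a *token*, with deadline $2x-1$. The last node is the *tip*.

Drains and tokens are called *segments*. For $0\le s\le2Q$, define

$$w_s=B+srL,\qquad\theta_s=w_s+(-1)^s\frac L3,\qquad\tau=4B\ln\frac1{\alpha_{\max}},\qquad\alpha_s=e^{-\tau/\theta_s}.$$

The values $\theta_s$ increase strictly and lie in $[B,4B]$. Hence the values $\alpha_s$ increase strictly and lie in $[\alpha_{\max}^4,\alpha_{\max}]$. We refer to level $\alpha_s$ as *stage $s$*.

Base nodes have $p$-value $\alpha_0$. A node with deadline $D$ independently chooses $\Delta$ uniformly from $\{0,\dots,J-1\}$ and takes the $p$-value $\alpha_{\max(0,D-\Delta)}$. Later we add *static* nodes, which have $p$-value 1.

These $p$-values are $(4Q/J)$-smooth. Indeed, let $\nu$ give mass $1/4$ to each of $\alpha_0$ and $1$, and mass $1/(4Q)$ to each other $\alpha_s$.

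A segment is *complete* at stage $s$ if its deadline is at most $s$. The base and the complete segments contain exactly $w_s$ nodes, all of them significant. Significant nodes in incomplete segments are *strays*. Nodes added later will never enlarge or join the supernodes of the skeleton.

**Lemma A.1.** *With probability at least $1-M^{-2}$, the following hold at every stage:*

1. *Every run of consecutive strays in a segment has fewer than $\rho$ nodes.*
2. *Every incomplete segment contains more than $k$ connectors.*
3. *Every feasible set contains at most $L/25$ strays.*

*Proof.* A node with deadline $D>s$ is significant at stage $s$ with probability at most $e^{-(D-s)/J}$. A given sequence of $\lceil\rho/(D-s)\rceil$ such nodes is therefore fully significant with probability at most $M^{-4}$. There are at most $M$ starting nodes and $M$ stages. With the stated probability, every run in a segment with deadline $D>s$ is shorter than $\rho/(D-s)$.

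This gives the first statement. The second follows from $L>k+(k+1)\rho$.

For the third, a supernode meets each segment in at most one run, because the skeleton is a tree. Each deadline belongs to $r$ segments. A supernode thus has at most

$$r\rho\sum_{i=1}^{2Q}\frac1i\le r\rho\ln M\le\frac L{25k}$$

strays, and a feasible set contains at most $k$ supernodes. □

We call this the *good event*. On it, every $\alpha_s$ occurs as a $p$-value, since a segment with deadline $s$ contains connectors at stage $s-1$.

**Lemma A.2.** *At any stage $s$, a set of weight at most $\theta_s-1$ has score less than $\tau$. At an odd stage $s$, a set of weight at least $w_s$ with at most $k$ connectors has score at least $(1+\frac1{16rQ})\tau$.*

*Proof.* The first statement follows from $\phi(w,j,\alpha_s)\le w\ln(1/\alpha_s)=w\tau/\theta_s$.

For the second, $w\ge L$ and $j\le k$ imply $w/(w+j)\ge\alpha_{\max}$ for large $M$. Since $w\ln(1+j/w)\le j$,

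$$\phi(w,j,\alpha_s)\ge w\ln\frac1{\alpha_s}-k\ln(en)\ge\tau+\frac L3\ln\frac1{\alpha_{\max}}-k\ln(en).$$

For large $M$, this exceeds $\tau+\frac L4\ln(1/\alpha_{\max})=(1+\frac1{16rQ})\tau$. □

In the second case, any $(1-\epsilon)$-approximation with $\epsilon\le1/(20rQ)$ still has score above $\tau$. All these comparisons have at least constant slack, so we can round the $\alpha_s$ to $O(\log M)$ bits.

### A.2 Black-Box Algorithms

*Proof (of Theorem 3.1).* For a small constant $c\le1/20$, take

$$M=n,\quad k=3,\quad r=1,\quad Q=\big\lfloor c\min\{1/\epsilon,\sqrt{\Lambda n}/\ln^2n\}\big\rfloor,\quad J=\lceil4Q/\Lambda\rceil.$$

For small $\epsilon_0$ and large $n$, we have $Q\ge12$. Also, $J\le Q$ and $4Q/J\le\Lambda$. Since $B=O((Q^2/\Lambda+Q)\ln^2n)$, we can choose $c$ so that $B\le n/5$.

Form $G_0$ by adding three things to the skeleton:

- a *decoy* path of $\lceil\rho\rceil$ nodes with $p$-value $\alpha_0$, joined to the hub through one static node;
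- a static node $q$ adjacent to the hub;
- enough static leaves at the hub to reach $n$ nodes.

For $1\le x\le Q$, let $G_x$ be $G_0$ with an edge from $q$ to the tip of token $x$. All these graphs have the same distribution of $p$-values. Assume the good event.

*The algorithm must return stage $2x-1$ on $G_x$.* At that stage, the hub's supernode, $q$, and the token's supernode form a feasible set of weight at least $w_{2x-1}$. At an even stage $s$, a feasible set has weight at most $w_s+2L/25$, counting strays and the decoy. At any other odd stage $s$, a feasible set cannot cross the drain of the token with deadline $s$. It misses that token or the base, so its weight is at most $w_s-L+2L/25$. Both upper bounds are at most $\theta_s-1$, and the claim follows from Lemma A.2.

*The profiles of $G_x$ and $G_0$ agree at every other stage.* For $s\ge2x$, the tip belongs to the hub's supernode, so the two refined graphs coincide. For $s<2x-1$, consider a set that is feasible only in $G_x$. It consists of $q$, the supernode or connector containing the tip, and at most one more piece. That piece is the hub's supernode or lies inside the token. The set thus contains at most one run from the token. Its weight is at most that of the hub's supernode plus $\rho$. In $G_0$, the hub's supernode and the decoy achieve at least this weight with one connector.

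Now choose $x$ uniformly. Fix the $p$-values and the coins of the algorithm. Its execution on $G_x$ agrees with its execution on $G_0$ until it evaluates stage $2x-1$. It can therefore succeed within $Q/3$ evaluations for at most $Q/3+1$ values of $x$. The probability that it makes more than $Q/3$ evaluations is at least

$$\frac23-\frac13-\frac1Q-\frac1{n^2}\ge\frac15.$$

For some $x$, its expected number of evaluations is $\Omega(Q)$. □

### A.3 Reduction from Orthogonal Vectors

Consider an OV instance with $d\le\log^2M$. Divide the coordinates into $r=\max\{2,\lceil d/b\rceil\}$ blocks of length $b=\lfloor\frac12\log_2M\rfloor$, padding with zeros. Set

$$k=5r+2,\qquad Q=\lfloor M^\gamma/(20r)\rfloor,\qquad J=\lceil Q/M^\lambda\rceil.$$

Divide the second set of vectors into batches of size $Q$, repeating vectors to fill the last batch. We build one graph per batch and identify its vectors with the indices $x=1,\dots,Q$.

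A *stalk* is a path with two static inner nodes. We add the following to the skeleton, with all new nodes static:

- For each block $e$, add two copies $Y_e$ and $Z_e$ of $\{0,1\}^b$. Join $y\in Y_e$ to $z\in Z_e$ when they are orthogonal.
- For each vector $c$ in the first set, add a *center*. Join it to the hub and, for each $e$, to the $e$-th block of $c$ in $Y_e$.
- Join the tip of token $(x,e)$ by a stalk to the $e$-th block of $x$ in $Z_e$.
- Join every node of $Z_e$ to the hub by a stalk.

Since $\gamma<1$ and $2\gamma-\lambda<1$, we have $B=\tilde O(M^{2\gamma-\lambda}+M^\gamma)=o(M)$. For large $M$, the graph has $M\le n\le2M$ nodes and $O(rM)$ edges. Its $p$-values are $4n^\lambda$-smooth.

**Lemma A.3.** *Assume the good event, and consider stage $2x-1$. Some connected set with at most $4r+1$ connectors contains the hub and all $r$ tokens of $x$ if and only if $x$ is orthogonal to a vector in the first set.*

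*Proof.* Suppose $c$ is orthogonal to $x$. Take the center $c$. For each $e$, take the block of $c$ in $Y_e$, the block of $x$ in $Z_e$, and the two inner nodes of the token's stalk. These $4r+1$ connectors join the tokens to the hub.

Conversely, let $S$ be such a set. Let *class $e$* consist of $Y_e$, $Z_e$, and the inner nodes of the stalks that end in $Z_e$. The classes are disjoint.

For each $e$, take a simple path in $S$ from the tip of token $(x,e)$ to the hub. By Lemma A.1, it cannot cross the token's drain. It therefore starts along the stalk and reaches $Z_e$, using three nodes of class $e$. Unless its next two nodes are a node of $Y_e$ and a center, it uses at least five nodes of class $e$. In every case, it uses at least four.

Since $5r>4r+1$, some path reaches a center. It follows that $S$ has exactly one center $c$ and exactly four nodes in each class. Every path then goes from the block of $x$, through a node of $Y_e$, to $c$. Hence $c$ and $x$ are orthogonal in every block. □

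*Proof (of Theorem 3.2).* Assume the good event. Suppose some $x$ in the batch has an orthogonal partner, and let $s=2x-1$. The hub's supernode contains the base and all segments with deadline less than $s$. The connectors in Lemma A.3 join it to the supernodes of the $r$ tokens of $x$. The resulting set has effective size $(r+1)+(4r+1)=k$ and weight at least $w_s$. Since $n^{-\gamma}\le1/(20rQ)$, every correct output has score above $\tau$.

Suppose instead that no vector in the batch has a partner. At an even stage $s$, every feasible set has weight at most $w_s+L/25$. At stage $s=2x-1$, the hub and the $r$ tokens of $x$ lie in distinct supernodes. A feasible set containing all of them would have at most $4r+1$ connectors, contrary to Lemma A.3. Every feasible set thus misses the base or one of these tokens, and has weight at most $w_s-L+L/25$. By Lemma A.2, $OPT<\tau$.

Comparing the returned score with $\tau$ therefore decides the batch with probability at least $2/3-M^{-2}$. We repeat $O(\log M)$ times with fresh $p$-values and take the majority. There are $\tilde O(M^{1-\gamma})$ batches, and each graph takes $\tilde O(M)$ time to build. The total expected time is

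$$f(k)\,\tilde O\big(M^{1-\gamma}\cdot M\cdot M^{\gamma-\delta}\big)=f(k)\,\tilde O(M^{2-\delta}).$$

Stopping at a constant multiple of this bound gives a bounded-error algorithm. For $d=C\log M$, the parameter $k$ is bounded in terms of $C$, while $\delta$ does not depend on $C$. This contradicts the OV hypothesis. □

*Proof (of Theorem 3.3).* Use the same graph with $\lambda=1$ and $\gamma=1-\delta/2$. Then $J=1$, so the $p$-values are deterministic and there are no strays. Adding the rest of any supernode that a set meets cannot lower its score. We may therefore consider only unions of supernodes and connectors.

For odd $s$, redefine $\alpha_s$ by

$$\phi(w_s,\,4r+\tfrac32,\,\alpha_s)=\tau.$$

By the two estimates in the proof of Lemma A.2 and continuity, the solution satisfies $\tau/\ln(1/\alpha_s)\in(w_s-L/3,w_s]$. The levels thus remain in increasing order.

For large $M$, (1) gives $\partial\phi/\partial j\le-2$ when $w=w_s$ and $j\le4r+2$. A set containing all significant nodes at an odd stage therefore scores at least $\tau+1$ if it has at most $4r+1$ connectors. Otherwise it scores at most $\tau-1$. These margins again allow rounding to $O(\log M)$ bits.

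A set that misses a supernode at an odd stage has weight at most $w_s-L$, and scores below $\tau$. At an even stage, every set has weight at most $w_s$, and also scores below $\tau$. By Lemma A.3, the unrestricted optimum exceeds $\tau$ exactly when some vector in the batch has an orthogonal partner.

It remains to check the promise. Each stage has at most $r+1$ supernodes. All of them can be joined with at most $5r$ connectors, by taking two stalks and one node of $Z_e$ for each token not yet absorbed. No set with more connectors can score higher at that stage. Hence some optimal set has effective size at most $6r+1$.

Running the assumed algorithm on every batch solves OV in time $f(6r+1)\tilde O(M^{2-\delta/2})$. □

## REFERENCES

A. Abboud and V. Vassilevska Williams. 2014. Popular conjectures imply strong lower bounds for dynamic problems. In *Proceedings of FOCS*.

N. Alon, R. Yuster, and U. Zwick. 1995. Color-coding. *Journal of the ACM* 42, 4, 844–856.

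R. Beier and B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 4.

J. Cadena, F. Chen, and A. Vullikanti. 2019. Near-optimal and practical algorithms for graph scan statistics with connectivity constraints. *ACM Transactions on Knowledge Discovery from Data* 13, 2, Article 20.

J. Cadena, S. Ekanayake, and A. Vullikanti. 2017. Fast graph scan statistics optimization using algebraic fingerprints. In *Proceedings of IEEE Big Data*.

T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. 2026. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813.

F. Chen and D. B. Neill. 2014. Non-parametric scan statistics for event detection and forecasting in heterogeneous social media graphs. In *Proceedings of KDD*.

N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. 2014. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics* 28, 4.

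R. Z. Khas'minskii. 1959. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications* 4, 3.

R. Munos. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Proceedings of NIPS*.

D. B. Neill. 2012. Fast subset scan for spatial pattern detection. *Journal of the Royal Statistical Society, Series B* 74, 2, 337–360.

G. P. Patil and C. Taillie. 2004. Upper level set scan statistic for detecting arbitrarily shaped hotspots. *Environmental and Ecological Statistics* 11.

J. Rissanen. 1996. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory* 42, 1.

Yu. M. Shtarkov. 1987. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 3.

B. O. Shubert. 1972. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis* 9, 3.

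C. Wang, D. B. Neill, and F. Chen. 2022. Calibrated nonparametric scan statistics for anomalous pattern detection in graphs. In *Proceedings of AAAI*. arXiv:2206.12786.

R. Williams. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.
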